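# How many sensors is an injected waveform worth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-frequency injection with period $\varepsilon$ provides a nonlinear system with virtual measurements. We ask whether they remove all the inputs that destroy observability. We consider smooth control-affine systems with $m$ inputs, $p\le m$ outputs and $n\ge 2m$ states, on a compact set, driven by inputs with finitely many bounded derivatives. A waveform produces a number $d_k$ of independent ripple shapes up to order $\varepsilon^k$; let $\kappa$ be the least integer with $pd_\kappa>m$. We prove that a generic system is observable for all these inputs, with a margin at least of order $\varepsilon^\kappa$, and that no smaller exponent holds generically. In particular, the first virtual measurement suffices for a generic single-input single-output system with $n\geq2$. The sinusoid and the square wave have the lowest possible count, $d_k=2k$, whereas other scalar waveforms reach $2^k$.

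## I. Introduction

A nonlinear system may be observable for most inputs and unobservable for a few, and these few may be the ones a control task requires. Combes, Jebai, Malrait, Martin and Rouchon [1] showed that a fast oscillation added to the input makes a new output available, the virtual measurement $L_gh$. In their example it eliminates the bad inputs. We determine when this is typical, and how far into the ripple one must look when it is not.

Specifically, let

$$\dot x=X(x,u):=g_0(x)+\sum_{j=1}^m u_jg_j(x),\qquad y=h(x),\tag{1}$$

be a smooth system with $x\in\mathbb R^n$ and $y\in\mathbb R^p$. Throughout, $1\le p\le m$ and $n\ge2m$. Injection turns (1) into

$$\dot x=X\bigl(x,u+s(t/\varepsilon)\bigr),\qquad y=h(x),\tag{2}$$

where the waveform $s:\mathbb R\to\mathbb R^m$ is measurable, bounded, $1$-periodic, of zero mean, and not almost everywhere zero. We attach to $s$ a sequence of integers $d_k$. As far as generic observability is concerned, a sensor read to order $\varepsilon^k$ is worth exactly $d_k$ sensors.

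The closest earlier result is due to Gauthier and Kupka [5]: observability for all inputs, under bounds on their derivatives, is generic when there are more outputs than inputs. Balde and Jouan [6] proved a version for control-affine systems with one input and at least two outputs. The conclusion fails when $p\le m$. Nor can these theorems be applied to virtual outputs, which are built from the vector fields and from $h$ and cannot be perturbed as independent functions.

For $p\le m$, existing remedies select good inputs: universal inputs for analytic systems [7], perturbed feedback laws for bilinear systems [8], or control templates [9]. Here the waveform is prescribed and arbitrary, and we find the sharp order of the resulting margin. Work on injection has produced further virtual outputs [2], [3] and filters to extract them [4], [12]. To our knowledge it has not addressed whether they suffice.

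Our result concerns observability, and we do not design a controller. Genericity refers to perturbations of both the dynamics and the sensors.

Section II states the theorem and describes the ripple. Section III proves the two bounds on the margin, and Section IV returns to the example of [1]. The genericity argument is in the appendix.

## II. Ripple shapes and higher-order averaging

Put $s_0:=1$, $\mathcal R_{-1}:=0$, $\mathcal R_0:=\mathbb R$, and

$$\mathcal M_k:=\sum_{j=0}^m s_j\mathcal R_k,\qquad \mathcal R_{k+1}:=\{\varphi\text{ Lipschitz and $1$-periodic}:\ \varphi'\in\mathcal M_k\}.$$

By induction and the Leibniz rule, $\mathcal R_k\subset\mathcal R_{k+1}$ and $\mathcal R_i\mathcal R_j\subset\mathcal R_{i+j}$. Define

$$d_k:=\dim\mathcal R_k,\qquad \kappa:=\min\{k:\ pd_k>m\}.$$

We have $\kappa\ge1$, and $\kappa$ is finite by Proposition 1 below.

Fix $B,T>0$ and a compact set $K\subset\mathbb R^n$ with nonempty interior. Let $\mathcal U$ be the set of $u\in W^{2\kappa-1,\infty}(0,T)$ with $\|u^{(i)}\|_\infty\le B$ for $0\le i\le2\kappa-1$. The *observability margin* is

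$$\gamma(\varepsilon):=\inf\frac{\|h(x)-h(\tilde x)\|_{L^2(0,T)}}{|x(0)-\tilde x(0)|}.$$

The infimum is over all $u\in\mathcal U$ and all distinct solutions $x,\tilde x$ of (2) that stay in $K$ on $[0,T]$. Systems $(g_0,\dots,g_m,h)$ carry the topology of $C^\infty$ convergence on compact sets.

**Theorem 1.** *Let $p\le m$ and $n\ge2m$, and fix $s,K,B,T$ as above.*

*(i) Every system in an open dense set satisfies $\gamma(\varepsilon)\ge c\,\varepsilon^\kappa$ for some $c>0$ and all small $\varepsilon$.*

*(ii) Every system in a nonempty open set satisfies $\gamma(\varepsilon)\le C\varepsilon^\kappa$ for some $C$ and all small $\varepsilon$. This bound is realized by constant inputs and by pairs of states whose distance does not tend to zero.*

The theorem, proved in Section III, has the following meaning.

- For a generic system, no input in $\mathcal U$ is bad. A least-squares fit to an output corrupted by noise $\nu$ recovers $x(0)$ within $2\|\nu\|_{L^2}/(c\varepsilon^\kappa)$.
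- On the open set of (ii), noise of order $\varepsilon^\kappa$ can make two distant states indistinguishable, whatever the demodulator. Other systems may do better.
- By Baire's theorem, a residual set of systems satisfies (i) for all $K,B,T$ at once.

Let $r:=\dim\operatorname{span}(s_1,\dots,s_m)$ be the number of independent injected signals.

**Proposition 1.** *We have $d_1=r+1$, and $2k\le d_k\le(r+1)^k$ for $k\ge1$. A sinusoid or a square wave along a fixed direction attains the lower bound. For each $k$ and $r\le m$, some trigonometric polynomial attains the upper bound.*

*Proof.* Differentiation maps $\mathcal R_{k+1}$ onto the zero-mean hyperplane of $\mathcal M_k$, with the constants as kernel. Hence $d_{k+1}=\dim\mathcal M_k\le(r+1)d_k$, and $d_1=r+1$.

Suppose $s_1\ne0$, and let $S$ be its zero-mean primitive. Then $\mathcal M_k$ contains $P(S)+s_1Q(S)$ for all polynomials $P,Q$ of degree at most $k$. If this function vanishes, multiply it by $P(S)$ and average. The second term is the derivative of a periodic function, so $P(S)=0$ and $P=0$. A primitive of $Q$ is then constant on the range of $S$, so $Q=0$. Thus $d_{k+1}\ge2(k+1)$.

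For a sinusoid, induction shows that $\mathcal R_k$ lies in the span of $S^k$ and the trigonometric polynomials of degree less than $k$. For a square wave, its elements are continuous, periodic, and polynomial of degree at most $k$ on each half-period. Both spaces have dimension $2k$.

Finally, take $s_1,\dots,s_r$ of bounded variation, with dense and pairwise disjoint sets of jumps, and let the other components be zero. If $\sum_{j=0}^rs_j\varphi_j=0$ with continuous $\varphi_j$, then $\varphi_j$ vanishes at the jumps of $s_j$, so all the $\varphi_j$ vanish. Hence $d_k=(r+1)^k$.

Write $I\psi$ for the zero-mean primitive of $\psi-\int_0^1\psi$. The space $\mathcal R_k$ is spanned by the functions $Is_{j_1}\cdots Is_{j_l}1$ with $0\le l\le k$, which depend continuously on $s\in L^1$. So $d_k$ is lower semicontinuous, and we may replace $s_1,\dots,s_r$ by nearby zero-mean trigonometric polynomials. ∎

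**Corollary 1.** *The exponent of Theorem 1 equals $1$ if and only if $p(r+1)>m$. In general,*

$$\bigl\lfloor\log_{r+1}(m/p)\bigr\rfloor+1\ \le\ \kappa\ \le\ \bigl\lfloor m/(2p)\bigr\rfloor+1 .$$

*The left bound is attained by a trigonometric polynomial. The right bound is attained by sinusoids and square waves along a fixed direction.*

We next locate the ripple in the spaces $\mathcal R_k$, using the classical averaging recursion [10]. Fix $k\ge0$. Write $U=(u,\dot u,\dots)$, and let $D$ be the total time derivative of functions of $(x,U)$ along (1). We construct

$$\Phi(x,U,\sigma)=x+\sum_{l=1}^{k+1}\varepsilon^lw_l(x,U,\sigma),\qquad Z(x,U)=\sum_{l=0}^k\varepsilon^lZ_l(x,U).$$

Let $F_l$ be the coefficient of $\varepsilon^l$ in $X(\Phi,u+s(\sigma))$. It involves only $w_0:=x,w_1,\dots,w_l$. Set

$$Z_l:=\int_0^1F_l\,d\sigma,\qquad w_{l+1}:=I\Bigl(F_l-Dw_l-\sum_{i=1}^{l-1}\partial_xw_i\,Z_{l-i}\Bigr).\tag{3}$$

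Then $Z_0=X$. By induction, the components of $F_l$ lie in $\mathcal M_l$ and those of $w_l$ in $\mathcal R_l$. Moreover $w_l$ involves $u^{(i)}$ only for $i\le l-2$, and $Z_l$ only for $i\le\max(0,l-2)$.

Choose a basis $(\varphi_\alpha)$ of $\mathcal R_k$ adapted to $\mathcal R_0\subset\dots\subset\mathcal R_k$, and let $|\alpha|$ be the least $l$ with $\varphi_\alpha\in\mathcal R_l$. The coefficient of $\varepsilon^l$ in $h(\Phi)$ lies in $\mathcal R_l^p$. The Taylor polynomial of $h(\Phi)$ of order $k$ therefore has the form

$$\sum_\alpha\varepsilon^{|\alpha|}\,b_\alpha(x,U,\varepsilon)\,\varphi_\alpha(\sigma),$$

with $b_\alpha$ polynomial in $\varepsilon$. We call $H(x,U):=(b_\alpha(x,U,0))_\alpha$ the *virtual output of order $k$*. It has $pd_k$ components.

**Proposition 2.** *Suppose the system has compact support, and $u$ and its first $k$ derivatives are bounded by $B$. Let $\dot{\bar x}=Z(\bar x,U)$ with $\bar x(0)=a$, and let $x$ solve (2) with $x(0)=\Phi(a,U(0),0)$. Then*

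$$x=\Phi(\bar x,U,t/\varepsilon)+O(\varepsilon^{k+1}),\qquad y=\sum_\alpha\varepsilon^{|\alpha|}b_\alpha(\bar x,U,\varepsilon)\varphi_\alpha(t/\varepsilon)+O(\varepsilon^{k+1}).\tag{4}$$

*The estimates are uniform in $t\in[0,T]$, $a$ and $u$, and they also hold for the first derivatives in $a$.*

*Proof.* Substitute $\Phi(\bar x,U,t/\varepsilon)$ into (2). By (3), and since $w_1,w_2,\dots$ have zero mean, the terms of orders $0,\dots,k$ cancel. The defect is $\varepsilon^{k+1}$ times a function that is bounded together with its derivative in $\bar x$. Gronwall's lemma, applied to the equation and then to its variational equation, gives the first estimate. Taylor's formula gives the second. ∎

The virtual output has a useful algebraic description. Let

$$\mathcal A:=\bigoplus_{l=0}^k\mathcal A_l,\qquad \mathcal A_l:=\mathcal R_l/\mathcal R_{l-1},$$

with products of degree above $k$ set to zero. This is a commutative algebra of dimension $d_k$, with nilpotent maximal ideal $\mathfrak m=\bigoplus_{l\ge1}\mathcal A_l$. Smooth functions are evaluated on $\mathcal A^n$ by Taylor's formula, as in Weil's theory of near points [11].

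The maps $\varphi\mapsto I(s_j\varphi)$ induce maps $J_j:\mathcal A_l\to\mathcal A_{l+1}$ for $l<k$, and

$$\sum_{j=0}^mJ_j\mathcal A_l=\mathcal A_{l+1},\qquad J_0\mathcal A_0=0.\tag{5}$$

Let $\mathbf x_l$ be the class of $w_l$ in $\mathcal A_l^n$, and put $\mathbf x(x,U)=\sum_{l\le k}\mathbf x_l$. The last sum in (3) disappears in the quotient. With $[\,\cdot\,]_l$ denoting the part of degree $l$, we obtain

$$\mathbf x_{l+1}=J_0\bigl([X(\mathbf x,u)]_l-D\mathbf x_l\bigr)+\sum_{j=1}^mJ_j[g_j(\mathbf x)]_l,\qquad H=h(\mathbf x).\tag{6}$$

## III. Extracting the state

### A. Lower bound on the margin

In this subsection $k=\kappa$. Call a system *virtually observable* if, for every $u\in\mathcal U$, the solutions of (1) on $[0,T]$ satisfy:

- if $H(x,U)\equiv H(\tilde x,U)$, then $x=\tilde x$;
- if $\dot\xi=\partial_xX(x,u)\xi$ and $\partial_xH(x,U)\xi\equiv0$, then $\xi=0$.

**Proposition 3.** *For every sufficiently large bound on the degree, almost every polynomial system is virtually observable.*

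The proof is in the appendix. Polynomial systems are dense, so Theorem 1(i) follows from Proposition 3 and the next statement.

**Proposition 4.** *A virtually observable system has a neighborhood on which $\gamma(\varepsilon)\ge c\varepsilon^k$ for $\varepsilon\le\varepsilon_0$, with fixed $c,\varepsilon_0>0$.*

*Proof.* Multiply all systems by a fixed cutoff equal to $1$ near $K$; this does not change $\gamma$. For small $\varepsilon$, the map $a\mapsto\Phi(a,U(0),0)$ is a diffeomorphism $C^1$-close to the identity. Two solutions of (2) thus correspond to points $a,\tilde a$, and $\delta:=|a-\tilde a|$ is comparable to their initial distance. Let $\Delta$ denote differences between the two solutions, and $\|\cdot\|$ the norm of $L^2(0,T)$.

We first demodulate by local polynomial approximation; compare [12]. For polynomials $P_\alpha$ of degree at most $k$,

$$\sum_\alpha\int_{\sigma_0}^{\sigma_0+k+1}|P_\alpha|^2\le C\int_{\sigma_0}^{\sigma_0+k+1}\Bigl|\sum_\alpha P_\alpha\varphi_\alpha\Bigr|^2.\tag{7}$$

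Indeed, suppose the right side is zero. For each $\sigma\in[\sigma_0,\sigma_0+1]$, the polynomial $\sum_\alpha\varphi_\alpha(\sigma)P_\alpha$ vanishes at $\sigma,\sigma+1,\dots,\sigma+k$, hence identically. So all $P_\alpha$ vanish, and (7) follows by equivalence of norms. The constant is independent of $\sigma_0$ by periodicity and compactness.

The $(k+1)$-th time derivative of $b_\alpha(\bar x,U,\varepsilon)$ involves $u^{(i)}$ only for $i\le2k-1$. That of $\Delta b_\alpha$ is therefore $O(\delta)$. On an interval of length $(k+1)\varepsilon$, the function $\Delta b_\alpha$ is thus within $O(\varepsilon^{k+1}\delta)$ of a polynomial of degree at most $k$. Cover $[0,T]$ by such subintervals with bounded overlap. From (4) and (7),

$$\varepsilon^k\|\Delta b\|\le C\|\Delta y\|+C\varepsilon^{k+1}\delta,\tag{8}$$

with $C$ locally uniform in the system.

Suppose the proposition is false. By (8), there is a sequence of systems tending to the given one, with periods $\varepsilon\to0$, inputs in $\mathcal U$ and pairs $a\ne\tilde a$, along which $\|\Delta b\|/\delta\to0$. Pass to a subsequence on which the inputs converge in $C^{2k-2}$ to some $u\in\mathcal U$, and on which $a$, $\tilde a$ and $(a-\tilde a)/\delta$ converge.

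The maps $a\mapsto b(\bar x,U,\varepsilon)$ converge, with their first derivatives, to $a\mapsto H(x,U)$, where $x$ solves (1) from $a$. The limiting trajectories stay in $K$. If the limits of $a$ and $\tilde a$ differ, the first condition of virtual observability fails. If they coincide, the second fails with $\xi(0)=\lim(a-\tilde a)/\delta$. ∎

**Remark 1.** The same compactness argument at $\varepsilon=0$ gives $\|\Delta H\|\ge c\delta$ for solutions of (1) in $K$, on an open dense set of systems. For $m=p=1$ and $n\ge2$, this says that the two outputs $(h,L_gh)$ of [1] generically determine the state for every input in $\mathcal U$.

### B. Sharpness of the exponent

*Proof of Theorem 1(ii).* Now take $k=\kappa-1$, so that $pd_k\le m$. Choose distinct interior points $x^*,\tilde x^*$ of $K$. All inputs will be constant, and we write $H(x,u)$ for $H(x,U)$.

Near $\tilde x^*$, set $g_0=\tilde x^*-x$, $g_j=0$ for $j\geq1$, and $h=0$. Near $x^*$, start from $g_0=x^*-x$, with $g_j$ the $j$-th coordinate vector. Then $z=x^*+(u,0)$ is a family of equilibria.

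Apply Lemma 1 of the appendix to this family, with $\mathcal B=\mathbb R[u_1,\dots,u_m]/(u_1,\dots,u_m)^2$ and the zero derivation. The number $e$ in that lemma is less than $d_k$, so $m+e\le n$. By successive uses of part (b), we make the vectors

$$\partial_{u_1}z,\dots,\partial_{u_m}z,\ v_1,\dots,v_e$$

independent at $u=0$. The changes can be scaled down so that $\partial_xX(x^*,0)$ stays invertible. By part (a), choose $h$ with $h(\mathbf z)=Lu$, where $L:\mathbb R^m\to\mathcal A^p$ is linear and onto. Only finitely many derivatives at $x^*$ and $\tilde x^*$ matter, so a smooth system realizes these choices.

For this system, the map

$$(x,\tilde x,u)\mapsto\bigl(X(x,u),\ X(\tilde x,u),\ H(x,u)-H(\tilde x,u)\bigr)$$

vanishes at $(x^*,\tilde x^*,0)$. It is a submersion there: the differential of the first two components is onto, and on its kernel the differential of the third is $L$.

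Every $C^1$-close map therefore has a nearby zero. For all nearby systems and all small $\varepsilon$, we obtain a small constant input and two equilibria of $Z$, near $x^*$ and $\tilde x^*$, with the same value of $b$. By (4), the corresponding solutions of (2) stay in $K$, and their outputs differ by $O(\varepsilon^{k+1})=O(\varepsilon^\kappa)$. ∎

## IV. A worked example

Without its disturbance, the example of [1] is

$$\dot x_1=x_2,\qquad\dot x_2=x_3,\qquad\dot x_3=u,\qquad y=x_2+x_1x_3.$$

Here $\kappa=1$ and $H=(y,x_1)$. The dynamics are linear and observable from $x_1$, so the system is virtually observable. Proposition 4 gives $\gamma(\varepsilon)\ge c\varepsilon$ for it and for all nearby systems.

Conversely, suppose $0$ is interior to $K$. Take $u=0$ and the initial states $0$ and $(a,0,0)$, with $a$ small. Under injection their difference stays constant, and $\Delta y=ax_3=O(a\varepsilon)$. The margin of this system is thus exactly of order $\varepsilon$.

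Suppose now that a plant has several inputs, and that a scalar waveform with zero-mean primitive $S$ is injected along one vector field $g$. Recursion (3) gives the terms of order at most two in $h(\Phi)$, up to a constant in $\sigma$ of order $\varepsilon^2$:

$$h+\varepsilon S\,L_gh+\varepsilon^2\Bigl(\tfrac12S^2L_g^2h+(IS)\,(L_gL_X-L_XL_g)h\Bigr).$$

Terms of this order are the subject of [2]. There are $d_2=4$ ripple shapes, so one sensor read to second order generically handles up to three inputs. With more inputs the waveform can matter. For $p=r=1$ and $n\ge2m$, Corollary 1 gives:

| Number of inputs $m$ | 1 | 2, 3 | 4, 5 | 6, 7 | 15 |
|---|---|---|---|---|---|
| $\kappa$ for a sinusoid or square wave | 1 | 2 | 3 | 4 | 8 |
| $\kappa$ for the best scalar waveform | 1 | 2 | 3 | 3 | 4 |

Injecting $m$ independent signals gives $\kappa=1$ in every column.

## Appendix: virtual observability of generic polynomial systems

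The virtual outputs can be perturbed independently as long as certain ripple directions $v_\beta$ are independent. When these become dependent, the dependence itself imposes enough equations to make up for the loss.

Choose homogeneous elements $\theta_1,\dots,\theta_e$ of $\mathfrak m$, in order of nondecreasing degree, whose classes form a basis of $\mathfrak m/\mathfrak m^2$.

Let $\mathbb F\supset\mathbb R$ be a field. Let $\mathcal B$ be the quotient of $\mathbb F[[t_1,\dots,t_q]]$ by an ideal contained in $(t_1,\dots,t_q)^2$, with a continuous $\mathbb F$-linear derivation denoted by a dot. Let $z\in\mathcal B^n$ and $u\in\mathcal B^m$ satisfy $\dot z=X(z,u)$, the system being regarded as a formal series at $z(0)$.

Then $\mathbf z:=\mathbf x(z,U)$ obeys (6), with $D$ replaced by the dot. Define $v_\beta\in\mathcal B^n$ by $\mathbf z\equiv z+\sum_\beta v_\beta\theta_\beta$ modulo $\mathfrak m^2$. Thus

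$$h(\mathbf z)\equiv h(z)+\sum_\beta\partial h(z)v_\beta\,\theta_\beta\pmod{\mathfrak m^2}.\tag{9}$$

**Lemma 1.** *Suppose $\partial_{t_1}z,\dots,\partial_{t_q}z,v_1,\dots,v_i$ are independent at the origin.*

*(a) The map $\phi\mapsto\phi(\mathbf z)$, from formal series at $z(0)$ to $\mathcal B\otimes\mathcal A/(\theta_{i+1},\dots,\theta_e)$, is onto.*

*(b) If $i<e$ and $w\in\mathcal B^n$, there are formal vector fields $\delta g_j$ with the following property. For every scalar $\lambda$, replacing $g_j$ by $g_j+\lambda\,\delta g_j$ preserves the solution $z$ and the vectors $v_1,\dots,v_i$, and adds $\lambda w$ to $v_{i+1}$.*

*Proof.* The maximal ideal of the target in (a) is generated by $t_1,\dots,t_q,\theta_1,\dots,\theta_i$. By hypothesis the map is onto modulo the square of this ideal. Both rings are complete and local, so it is onto.

For (b), let $\theta_{i+1}$ have degree $l+1$. By (5), write $w\theta_{i+1}=\sum_{j=0}^mJ_ja_j$ with $a_j\in(\mathcal B\otimes\mathcal A_l)^n$, and with $a_0=0$ if $l=0$. The ideal $(\theta_{i+1},\dots,\theta_e)$ lies in degrees above $l$. By (a), we can therefore arrange, modulo these degrees,

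$$\delta g_j(\mathbf z)\equiv a_j\quad(j\ge1),\qquad \delta g_0(\mathbf z)\equiv a_0-\sum_{j\ge1}u_ja_j .$$

Then $z$ is still a solution. By (6), $\mathbf z_1,\dots,\mathbf z_l$ are unchanged, and $\mathbf z_{l+1}$ increases by $\lambda w\theta_{i+1}$. ∎

The next lemma disposes of the limited regularity of the inputs. It plays the role of the reduction to analytic inputs in [5].

**Lemma 2.** *Let $z(t)$ be a Lipschitz solution of $\dot z=f_0(z)+\sum_j\omega_jf_j(z)$, with polynomial $f_j$ and measurable $\omega$. There are a subinterval $E$ and a solution $(\hat z,\hat\omega)$ in a differential field $\mathbb F$, with $\mathbb R$ among its constants, such that a real polynomial vanishes at $\hat z$ exactly when it vanishes on $z(E)$.*

*Proof.* Choose a nondegenerate interval $E$ for which the ideal $\mathfrak p$ of polynomials vanishing on $z(E)$ is maximal among such ideals. A polynomial vanishing along a subinterval of $E$ then lies in $\mathfrak p$. By continuity of $z$, it follows that $\mathfrak p$ is prime. Let $\mathbb F$ be the fraction field of $\mathbb R[z]/\mathfrak p$, and let $P_i$ generate $\mathfrak p$.

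The linear equations $L_{f_0}P_i+\sum_j\hat\omega_jL_{f_j}P_i=0$ are solvable in $\mathbb F$. Otherwise there would be polynomials $Q_i$ with $\sum_iQ_iL_{f_j}P_i\in\mathfrak p$ for all $j\ge1$ but not for $j=0$. This contradicts $\sum_iQ_i(z)\frac d{dt}P_i(z)=0$ on $E$.

The derivation $L_{f_0}+\sum_j\hat\omega_jL_{f_j}$ from $\mathbb R[z]$ to $\mathbb F$ thus annihilates $\mathfrak p$, and induces a derivation of $\mathbb F$. ∎

*Proof of Proposition 3.* Take $k=\kappa$. Let $\mathbb K\subset\mathbb R$ be a countable field over which the product of $\mathcal A$, the maps $J_j$ and the elements $\theta_\beta$ are defined. Almost every polynomial system has a coefficient vector $\chi$ that is algebraically independent over $\mathbb K$. Suppose such a system is not virtually observable.

Apply Lemma 2 with state $(x,\tilde x,u,\dots,u^{(2k-2)})$, or with $\xi$ in place of $\tilde x$. We obtain a differential field $\mathbb F$, which we may take algebraically closed, and a solution $(x,u)$ of (1) in $\mathbb F$. One of the following holds:

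- **(P)** a solution $\tilde x\ne x$ with the same input satisfies $H(x,U)=H(\tilde x,U)$;
- **(T)** some $\xi\ne0$ satisfies $\dot\xi=\partial_xX\,\xi$ and $\partial_xH\,\xi=0$.

*Step 1: counting relations.* We use an algebraic form of transversality. Let $\pi\in\mathbb F^\tau$ be a list of parameters. Suppose $\rho$ polynomials over $\mathbb K$ vanish at $(\chi,\pi)$ and have independent differentials in $\chi$ there. Then

$$\rho\le\tau.\tag{10}$$

Indeed, $\chi$ has transcendence degree at most $\dim\chi-\rho$ over $\mathbb K(\pi)$ by the Jacobian criterion, and at least $\dim\chi-\tau$ by algebraic independence.

Put $N:=2n+mk$. The relations below involve derivatives of the system at $x$ and $\tilde x$ up to an order $M$ depending only on $n,m,k$. Let the bound on the degree be at least $2M+1$. By Hermite interpolation, we may then test independence with arbitrary formal variations of the system, chosen separately at $x$ and at $\tilde x$.

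Associate to $a\in\mathbb F$ its Taylor series $a(t)=\sum_i a^{(i)}t^i/i!$. This turns solutions in $\mathbb F$ into formal solutions over $\mathbb F[[t]]$, with derivation $d/dt$.

By an *identity* we mean a polynomial over $\mathbb K$ in $\chi$, the states and $u,\dots,u^{(k)}$ that vanishes in $\mathbb F$. Its total derivatives vanish too. Call a family of identities *free* if first-order variations of the system can change their series along the formal solution by arbitrary elements of $\mathbb F[[t]]$, the input and initial states being fixed.

No $m+1$ of the identities below can be free. With their first $N$ derivatives, they would give $(m+1)(N+1)$ independent relations in at most $2n+m(N+k+1)$ parameters, contrary to (10).

*Step 2: a supply of relations.* We apply Lemma 1 to solutions $z$ whose $q$ partial derivatives are independent at the origin. In case (P), the hypothesis prescribes $h(\mathbf z)$. In case (T), $\mathcal B$ has a variable $\eta$ with $\eta^2=0$, and the hypothesis says that the $\eta$-coefficient of $h(\mathbf z)$ vanishes.

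Let $i$ be the largest index allowed in Lemma 1. If $i=e$, then by (a) all $pd_k$ of these equations can be varied arbitrarily through $h$.

If $i<e$, keep the $p(i+1)$ equations given by the coefficients of $1,\theta_1,\dots,\theta_i$ in (9). These can still be varied arbitrarily through $h$. In addition, $v_{i+1}$ lies, at the origin, in the span of the preceding $q+i$ vectors. Choose a nonzero maximal minor of those vectors. Bordering it with $v_{i+1}$ gives $n-q-i$ minors, taken at $\eta=0$, which vanish at the origin. They do not involve $h$, and by (b) they can be varied arbitrarily through $v_{i+1}$.

In both cases we have at least

$$\min(pd_k,\ n-q+1)\tag{11}$$

equations that can be varied independently while $z$ remains a solution. For $q\le1$ this number exceeds $m$.

When $z$ is built from Taylor series, the values at the origin are the original elements of the differential field $\mathbb F$. The vanishing minors are then identities, and we have a free family.

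*Step 3: (P) with a moving state.* Suppose $\dot x\ne0$, exchanging $x$ and $\tilde x$ if necessary. Step 2 with $\mathcal B=\mathbb F[[t]]$ and $z=x(t)$ gives more than $m$ free identities, a contradiction.

*Step 4: (T) with $\dot x$ and $\xi$ independent.* Take $\mathcal B=\mathbb F[[t,\eta]]/(\eta^2)$, with derivation $d/dt$, and $z=x(t)+\eta\xi(t)$. Now $q=2$, and (11) exceeds $m$ unless $(n,m)=(2,1)$.

In that case $p=k=1$. If $\partial h(x)=0$, the identities $\partial h(x)\dot x$ and $\partial h(x)\xi$ are free by (a). Otherwise take $\partial h(x)\xi$ and the $\eta$-coefficient of $\partial h(z)v_1$. The first is varied through $h$. Adding $\eta w(t)$ to $v_1$ leaves it unchanged and adds the arbitrary series $\partial h(x(t))w(t)$ to the second. Either way we have two free identities, a contradiction.

*Step 5: (T) with $\xi=a\dot x$.* Here $a\ne0$ and $\dot x\neq0$, and the $p$ identities $\partial h(x)\dot x$ are free through $h$. If $\dot u=0$, they give $p(N+1)$ independent relations in the $n+m$ parameters $(x,u)$, contrary to (10).

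If $\dot u\ne0$, compare the equation for $\xi$ with the derivative of (1). This gives

$$\dot a\,\dot x+a\sum_j\dot u_jg_j(x)=0.$$

Let $g_j(x)$ be the first vector in the list $\dot x,g_1(x),\dots,g_m(x)$ that depends on its predecessors. This yields $n-j$ vanishing bordered minors. They can be varied arbitrarily by prescribing $\delta g_j$ along $x(t)$, with $\delta g_0=-u_j\delta g_j$ along $x(t)$ to preserve the solution. We obtain $p+n-j>m$ free identities, again a contradiction.

*Step 6: states at rest.* It remains to treat $\dot x=0$, with $\dot{\tilde x}=0$ as well in case (P).

The vectors $g_1(x),\dots,g_m(x)$ are independent. Otherwise $X(x,u)=0$ and a normalized linear dependence would give $2n$ independent relations in $n+2m-1<2n$ parameters. Differentiating $X(x,u)=0$ therefore gives $\dot u=0$.

In case (P), use the $2n+m$ parameters $(x,\tilde x,u)$. The $2n$ relations $X(x,u)=X(\tilde x,u)=0$ are independent. Step 2 with $\mathcal B=\mathbb F$ and $z=x$ gives more than $m$ further relations, independent under variations that preserve the first $2n$. This contradicts (10).

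In case (T), the matrices $A=\partial_xX$ and $\partial_xH$ are constant, so $\partial_xH\,A^i\xi=0$ for all $i$. Hence there is an eigenvector $\zeta$, with one coordinate equal to $1$, such that $A\zeta=\mu\zeta$ and $\partial_xH\,\zeta=0$. Use the $2n+m$ parameters $(x,u,\zeta,\mu)$. The $2n$ relations $X(x,u)=0$ and $A\zeta=\mu\zeta$ are independent. They say that $z=x+\eta\zeta$ is a solution over $\mathcal B=\mathbb F[\eta]/(\eta^2)$ with $\dot\eta=\mu\eta$. Step 2 again gives more than $m$ further independent relations, contrary to (10).

Both (P) and (T) are thus impossible. ∎

## References

[1] P. Combes, A. K. Jebai, F. Malrait, P. Martin and P. Rouchon, "Adding virtual measurements by signal injection," *American Control Conference*, 2016. arXiv:1510.00338.

[2] D. Surroop, P. Combes, P. Martin and P. Rouchon, "Third-order virtual measurements with signal injection," *IEEE Conference on Decision and Control*, 2019.

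[3] D. Surroop, P. Combes, P. Martin and P. Rouchon, "Adding virtual measurements by PWM-induced signal injection," arXiv:2004.07656.

[4] B. Yi, R. Ortega et al., "On generation of virtual outputs via signal injection: application to observer design for electromechanical systems," arXiv:1807.10178.

[5] J.-P. Gauthier and I. Kupka, "Observability for systems with more outputs than inputs and asymptotic observers," *Mathematische Zeitschrift*, vol. 223, pp. 47–78, 1996.

[6] M. Balde and P. Jouan, "Genericity of observability of control-affine systems," *ESAIM: Control, Optimisation and Calculus of Variations*, vol. 3, pp. 345–359, 1998.

[7] H. J. Sussmann, "Single-input observability of continuous-time systems," *Mathematical Systems Theory*, vol. 12, pp. 371–393, 1979.

[8] L. Brivadis, J.-P. Gauthier, L. Sacchelli and U. Serres, "Avoiding observability singularities in output feedback bilinear systems," arXiv:1907.02311.

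[9] V. Andrieu, L. Brivadis, J.-P. Gauthier, L. Sacchelli and U. Serres, "Exponential stabilizability and observability at the target imply semiglobal exponential stabilizability by templated output feedback," arXiv:2401.07587.

[10] J. A. Sanders, F. Verhulst and J. Murdock, *Averaging Methods in Nonlinear Dynamical Systems*, 2nd ed. Springer, 2007.

[11] A. Weil, "Théorie des points proches sur les variétés différentiables," in *Géométrie différentielle*, Colloques Internationaux du CNRS, Strasbourg, 1953.

[12] D. Surroop, P. Combes, P. Martin and P. Rouchon, "A new demodulation procedure for a class of multiplexed signals," *IECON*, 2019.
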